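# RGS: Reweighted Gauss-Seidel Splitting with Near-Optimal Rates for Multi-Term Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a **R**eweighted **G**auss-**S**eidel (RGS) splitting algorithm for minimizing a smooth convex function plus $n$ convex terms given by their proximal mappings. The terms need not be Lipschitz or finite-valued. For this problem, Shen, Liu, Yuan and Ma stated global convergence and a best-iterate residual of order $k^{-1/2}$ after $k$ sweeps. Later accelerated methods reach order $k^{-1}$. We prove that RGS converges almost surely and that its current KKT residual, taken in the worst of the $n$ terms, is
$$\widetilde O\big(k^{-3/2}+n^{-1/2}k^{-1}\big).$$
More generally, we determine the optimal rate, up to logarithms, for the $\ell_p$ residual with any $p\in[2,\infty]$. The matching lower bound holds for all randomized algorithms. We also show that no deterministic algorithm, and no algorithm that visits each term once per sweep, can improve on order $k^{-1}$.

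## 1. Introduction

We study the problem
$$\min_{x\in\mathcal X}\ f(x)+\sum_{i=1}^n g_i(x),\qquad n\ge2. \tag{1}$$
Here $\mathcal X$ is a finite-dimensional Euclidean space, each $g_i$ is proper, lower semicontinuous and convex, and $f$ is convex with an $L$-Lipschitz gradient. We assume that $\nabla f+\sum_i\partial g_i$ has a zero. Overlapping group penalties, graph penalties and intersections of constraint sets all lead to (1) with large $n$. Work is counted in *sweeps*. A sweep consists of at most one gradient of $f$ and at most $n$ proximal evaluations of individual terms.

For $n\le2$, the standard tools are the methods of Lions & Mercier (1979), Beck & Teboulle (2009) and Davis & Yin (2017). For general $n$, Raguet et al. (2013) introduced generalized forward-backward splitting (GFB). Shen et al. (2017) extended it to the Gauss-Seidel scheme GSOS, for which they state global convergence and a best-iterate residual $O(k^{-1/2})$. Åkerman et al. (2025) have since characterized the averaged frugal splittings with minimal lifting.

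Anchoring and inertia improve such schemes to a last-iterate residual $O(1/k)$, or $o(1/k)$ on each fixed instance (Lieder, 2021; Maingé, 2021; Boţ et al., 2024). Chen et al. (2026) prove that anchoring is exactly minimax among deterministic linear-span accelerations of linearized ADMM. In the normalization of Section 2, anchored GFB has residual $O(\sqrt n/k)$.

Randomized finite-sum solvers can save the factor $\sqrt n$ (Shalev-Shwartz & Zhang, 2016; Defazio, 2016; Woodworth & Srebro, 2016; see Zhou, 2026, for Lipschitz monotone operators). Combined with smoothing and regularization, they give a Euclidean residual $\widetilde O(1/k)$. To our knowledge, this is also the best available bound for (1) when *every* term must meet a given tolerance.

We improve this bound by a polynomial factor and show that the new bound is optimal. For the $\ell_p$ residual with scaling $\gamma$, the optimal rate is, up to logarithms,
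$$\rho(k):=\frac{1}{k\,\min\{k,n\}^{1/2-1/p}}+\frac{\gamma L}{k^2}. \tag{2}$$
The gain over $1/k$ occurs for every $p>2$ and reaches $\sqrt{\min\{k,n\}}$ at $p=\infty$. To obtain it, we let the diagonal metric of the splitting depend on the current point. This defines a smooth convex envelope of $\sum_i g_i$ whose weights are stable on small balls. On such a ball, randomized Gauss-Seidel sweeps converge linearly at a rate depending only on $\log n$.

The closest earlier work is that of Carmon et al. (2021). They minimize the maximum of $n$ Lipschitz, $O(1/\epsilon)$-smooth convex functions with $\widetilde\Theta(n\epsilon^{-2/3}+\sqrt n\,\epsilon^{-1})$ value and gradient queries. This essentially covers pure feasibility problems with $p=\infty$, and it is the origin of our exponents. Their weights are a softmax of function values. In (1) there is no maximum to smooth, no function values are used, and the terms carry unknown nonzero multipliers. Our envelope and its local solver address these differences.

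The outer loop is ball acceleration (Monteiro & Svaiter, 2013; Carmon et al., 2020) with the momentum damping of Carmon et al. (2022; 2023). The coordinate steps are dual coordinate ascent with importance sampling (Shalev-Shwartz & Zhang, 2013; Zhao & Zhang, 2015). Smoothing and regularization follow Nesterov (2005; 2012). The lower bounds adapt the hidden chains of Woodworth & Srebro (2016) and Carmon et al. (2021).

Section 2 constructs the envelope. Section 3 gives the algorithm and the main theorems, Section 4 specializes them to two Lasso models, and Section 5 concludes. All proofs are in the supplementary material after the references.

## 2. Preliminaries and Notations

Fix $x^0\in\mathcal X$, $\gamma>0$ and $p\in[2,\infty]$, and let $1/p+1/p'=1$. For $s\in\mathcal X^n$, let $\|s\|_p$ be the $\ell_p$ norm of $(\|s_i\|)_i$.

**Definition 1.** A *certificate* is a triple $(x,y,u)\in\mathcal X\times\mathcal X^n\times\mathcal X^n$ with $u_i\in\partial g_i(y_i)$ for all $i$. Its *residual* is
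$$\mathrm{Res}_p=\max\Big\{\|(x-y_i)_i\|_p,\ \gamma\Big\|\nabla f(x)+\sum_iu_i\Big\|\Big\}.$$
A *KKT pair* $(x^*,u^*)$ satisfies $u_i^*\in\partial g_i(x^*)$ and $\nabla f(x^*)+\sum_iu_i^*=0$. We put
$$D=\min\{\|x^0-x^*\|+\gamma\|u^*\|_{p'}:\ (x^*,u^*)\text{ is a KKT pair}\}.$$

For GSOS with $\mathcal H=(n\gamma)^{-1}\mathcal I$, the quantity $\|x^k-y^k\|$ in Theorem 2 of Shen et al. (2017) is exactly $\mathrm{Res}_2$. In that case $\gamma$ is the GFB stepsize and $\gamma L=O(1)$.

The algorithm works in stages. A stage has an integer $T\ge1$ and a guess $R>0$ for $D$, which determine
$$\begin{gathered}\kappa=\rho(T),\qquad \mu=\kappa/\gamma,\qquad \lambda=\mu T^2,\qquad q=\lceil\log_2n\rceil,\\ \delta=RT^{-3/2},\qquad r=\delta/(8q),\qquad M=32qn\lambda .\end{gathered} \tag{3}$$
Note that $\kappa\ge T^{-3/2}$ and $\lambda\ge\max\{L,\mu,1/\gamma\}$. The admissible diagonal metrics form the convex set
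$$\mathcal W=\Big\{w\in(0,\infty)^n:\ \sum_i(w_i/\lambda)^{1+1/q}\le n\Big\}.$$
By Jensen's inequality, $\sum_iw_i\le n\lambda$ on $\mathcal W$. Let $\mathcal S\subset\mathcal W$ be the set where the defining inequality is an equality. Let $\mathcal N(w)$ be the multiple of a positive vector $w$ that lies in $\mathcal S$.

For $s_i\in\mathcal X$, write $\tilde s_i=(s_i,\delta)\in\mathcal X\times\mathbb R$. Hölder's inequality gives
$$\Phi(s):=\max_{w\in\mathcal W}\frac12\sum_iw_i\|\tilde s_i\|^2=\frac{n\lambda}2\Big(\frac1n\sum_i\|\tilde s_i\|^{2q+2}\Big)^{\frac1{q+1}}, \tag{4}$$
with maximizer $\mathcal N((\|\tilde s_i\|^{2q})_i)$.

**Definition 2.** The *reweighted envelope* of the nonsmooth terms is
$$G(x)=\inf_{y\in\mathcal X^n}\ \sum_ig_i(y_i)+\Phi\big((x-y_i)_i\big).$$

The metric that realizes $G(x)$ can be found by proximal evaluations. Put $s_i(x,w_i)=x-\operatorname{prox}_{g_i/w_i}(x)$ and
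$$\mathcal C_x(w)=\mathcal N\Big(\big((w_i\|\tilde s_i(x,w_i)\|)^{\frac{2q}{2q+1}}\big)_i\Big).$$
We equip $\mathcal S$ with Hilbert's projective metric (Birkhoff, 1957),
$$d_H(w,w')=\max_i\log(w_i/w_i')-\min_i\log(w_i/w_i').$$
On $\mathcal S$ the maximum is nonnegative and the minimum is nonpositive, so $|\log(w_i/w_i')|\le d_H(w,w')$. The following contraction is in the spirit of the Lewis weight iteration of Cohen & Peng (2015).

**Lemma 1.** *The map $\mathcal C_x$ contracts $(\mathcal S,d_H)$ by the factor $2q/(2q+1)$. Let $w(x)$ be its fixed point and $s_i(x)=s_i(x,w_i(x))$. Then $w(x)$ attains the maximum in $\Phi(s(x))$, and*
$$d_H(w(x),w(x'))\le\frac{2q}{\delta}\|x-x'\|,\qquad \|s(x)\|_\infty\le\|x-x^0\|+2D. \tag{5}$$

Dual variables have the form $\tilde u_i=(u_i,t_i)\in\operatorname{dom}g_i^*\times\mathbb R$. For $w\in\mathcal W$, let $\|\tilde u\|_{1/w}^2=\sum_i\|\tilde u_i\|^2/w_i$, and define the affine function
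$$\mathcal L_{\tilde u,w}(x)=\sum_i\big(\langle u_i,x\rangle+\delta t_i-g_i^*(u_i)\big)-\tfrac12\|\tilde u\|_{1/w}^2 .$$
We also set $\tilde u_i(x)=w_i(x)\tilde s_i(x)$, with first component $u_i(x)$.

**Proposition 1.**

*(i) We have $\mathcal L_{\tilde u,w}\le G$, with equality at $x$ for $(\tilde u,w)=(\tilde u(x),w(x))$. The infimum defining $G(x)$ is attained at $y_i=x-s_i(x)$.*

*(ii) If $w\in\mathcal W$ and $w(x)\le4w$ entrywise, then $e=G(x)-\mathcal L_{\tilde u,w}(x)$ satisfies*
$$\|\tilde u-\tilde u(x)\|_{1/w}^2\le32q\,e,\qquad\Big\|\sum_i(u_i-u_i(x))\Big\|^2\le Me. \tag{6}$$

*(iii) $G$ is convex and differentiable, and $\nabla G(x)=\sum_iu_i(x)$ is $M$-Lipschitz.*

The last lemma connects the envelope with problem (1).

**Lemma 2.** *Let $\hat x$ minimize $P(x)=f(x)+G(x)+\frac\mu2\|x-x^0\|^2$. If $R\ge D$, then*
$$\|\hat x-x^0\|\le\sqrt3R,\qquad \|s(\hat x)\|_p\le4.5\,\kappa R .$$

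## 3. RGS Algorithm

Fix a failure probability $\beta\in(0,1)$. Within a stage, put
$$Z=\frac{nT}\beta,\qquad J=\lceil C_2\,q\log Z\rceil,\qquad A_0=\frac1{L+\mu+M},\qquad A_{\max}=\frac{Z^{C_1}}\mu,$$
$$N=512q^2T+\lceil3T\log(A_{\max}/A_0)\rceil .$$
The absolute constants $C_1,C_2$ are fixed in Proposition 4.

The inner routine approximately minimizes $h+G$. Here $h(x)=\langle a,x\rangle+\frac\nu2\|x-c\|^2$ on the closed ball $B(c,r)$ and $h=+\infty$ outside it, with $\nu\ge\lambda$. The minimizer of $h+\langle v,\cdot\rangle$ is
$$x(v)=\operatorname{Proj}_{B(c,r)}\big(c-(a+v)/\nu\big).$$

**Algorithm 1: Gauss-Seidel sweeps, with input $(c,a,\nu)$**

1. Set $w^\circ=\mathcal C_c^{J}(\lambda\mathbf 1)$ and $\tilde u_i=w_i^\circ\,\tilde s_i(c,w_i^\circ)$ for all $i$.
2. Repeat $J$ times:
   - (a) Set $w_i=\max\{w_i^\circ/2,\ \zeta\|\tilde u_i\|^{2q/(2q+1)}\}$, with $\zeta>0$ chosen so that $w\in\mathcal S$.
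   - (b) Set $t_i=\delta w_i$ for all $i$.
   - (c) Repeat $n$ times: draw $i$ with probability proportional to $\lambda+w_i$, and set
   $$\tau=\frac1{w_i}+\frac1\lambda,\qquad b=x\Big(\sum_ju_j\Big)+\frac{u_i}\lambda,\qquad u_i\leftarrow\frac{b-\operatorname{prox}_{\tau g_i}(b)}\tau .$$
3. Return $v=\sum_iu_i$.

**Algorithm 2: One stage, with input $(T,R)$**

1. Set $x=z=x^0$ and $A=A_0$.
2. While $A<A_{\max}$, and at most $N$ times:
   - Set $\sigma=1+\mu A$, $\ \nu=2T^2\sigma/A$, $\ c=(2Tx+z)/(2T+1)$ and $a=\nabla f(c)+\mu(c-x^0)$.
   - Obtain $v$ from Algorithm 1 and put $\xi=a+v$.
   - Set $\theta=\min\{1,\nu r/\|\xi\|\}$ (so $\theta=1$ if $\xi=0$), $\ \bar x=c-\theta\xi/\nu=x(v)$ and $\alpha=\theta A/(2T)$.
   - Update
   $$x\leftarrow\frac{(1-\theta)Ax+(\theta A+\alpha)\bar x}{A+\alpha},\qquad z\leftarrow\frac{\sigma z+\alpha\mu c-\alpha\xi}{\sigma+\alpha\mu},\qquad A\leftarrow A+\alpha .$$
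3. Set $w=\mathcal C_z^J(\lambda\mathbf 1)$, $\ y_i=\operatorname{prox}_{g_i/w_i}(z)$ and $u_i=w_i(z-y_i)$. Return $(z,y,u)$.

**Algorithm 3: RGS**

Start with $T=1$ and any $R=R_0>0$. Repeatedly run Algorithm 2 and test whether
$$\|z-x^0\|\le2R,\quad\ \|(z-y_i)_i\|_p\le5\kappa R,\quad\ \Big\|\nabla f(z)+\sum_iu_i+\mu(z-x^0)\Big\|\le\frac{\mu R}T. \tag{7}$$
If (7) holds, *accept* $(z,y,u)$ as the current certificate and double $T$. Otherwise *reject* it and double $R$.

**Remark 1.**

(1) Each update in step 2(c) uses all earlier updates through the running sum $\sum_ju_j$. Terms of large weight are visited many times in a sweep.

(2) The scalar $\zeta$ is found by sorting. Besides oracle calls, a sweep needs $O(n)$ vector operations and $O(n\log n)$ scalar operations.

(3) An accepted certificate has $\mathrm{Res}_p\le5\kappa R$. The algorithm does not need to know $D$.

The next three propositions analyze the inner routine, one outer step, and a whole stage.

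**Proposition 2.** *Suppose $d_H(w^\circ,w(c))\le1/4$ in Algorithm 1. For the final $(\tilde u,w)$ and $\bar x=x(v)$, the error $\eta=G(\bar x)-\mathcal L_{\tilde u,w}(\bar x)\ge0$ satisfies*
$$\mathbb E\,\eta\le6nM\big(\delta^2+\|s(c)\|_\infty^2\big)\exp\Big(-\frac J{192q}\Big).$$

**Proposition 3.** *Let $\mathcal E=A(P(x)-P(\hat x))+\frac{1+\mu A}2\|z-\hat x\|^2$. One iteration of Algorithm 2 changes $\mathcal E$ to*
$$\mathcal E^+\le\mathcal E+2A\eta-\tfrac12T^2\|\bar x-c\|^2 .$$

**Proposition 4.** *For suitable absolute constants $C_1,C_2$, every stage uses $O(T\log^4Z)$ sweeps. If $R\ge D$, its output satisfies (7) with probability at least $1-\beta/(4T)$.*

We can now state the main results.

**Theorem 1 (Global convergence).** *Almost surely, RGS rejects only finitely many stages, and the accepted points $z,y_1,\dots,y_n$ all converge to the projection of $x^0$ onto the solution set of (1). The accepted $u$ are bounded, and each of their cluster points forms a KKT pair with this projection.*

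**Theorem 2 (Rate).** *Let $\bar D=\max\{D,R_0\}$ and $\ell_k=\log\frac{nk\bar D}{\beta R_0}$. There is an absolute constant $C$ such that, with probability at least $1-\beta$, for all $k$ with $k\ge C\ell_k^5$, the current certificate after $k$ sweeps satisfies*
$$\mathrm{Res}_p\le10\,\bar D\,\rho\Big(\frac k{C\ell_k^5}\Big).$$
*In particular, if $\gamma L=O(1)$, then $\mathrm{Res}_\infty\le\epsilon$ is reached after*
$$\widetilde O\big(n+n(\bar D/\epsilon)^{2/3}+\sqrt n\,\bar D/\epsilon\big)$$
*proximal evaluations.*

For the lower bounds, a *$k$-sweep algorithm* makes at most $k$ queries to $(f,\nabla f)$ and at most $nk$ proximal queries, and then outputs a point $x$. It may choose indices, stepsizes and query points adaptively, and it may see the value of $g_i$ at each returned point. We credit it with the best certificate whose first entry is $x$.

**Theorem 3 (Optimality).** *There is an absolute $c_0>0$ with the following property. Fix $n\ge2$, $k\ge1$, $p$, $\gamma$, $L$ and $D_0>0$. In sufficiently high dimension, for every $k$-sweep algorithm there are instances of (1) with $D\le D_0$ on which, respectively:*

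*(i) $\mathrm{Res}_p\ge c_0D_0\,\rho(k)$ with probability at least $3/4$;*

*(ii) $\mathrm{Res}_p\ge c_0D_0\,n^{1/p}/k$, if the algorithm is deterministic;*

*(iii) $\mathrm{Res}_p\ge c_0D_0/k$ with probability at least $3/4$, if the algorithm queries each $g_i$ at most $k$ times.*

Part (ii) covers every deterministic rule for adapting metrics or penalties. Part (iii) covers Jacobi, cyclic and randomly permuted sweeps with any form of acceleration. Randomization and unequal numbers of visits are therefore both necessary for Theorem 2.

**Remark 2.** We do not use Theorem 1 of Shen et al. (2017), which as stated fails for some nonsymmetric metrics. Take $\mathcal X=\mathbb R$, $f=g_1=0$, and let $g_2$ be the indicator of $\{0\}$. Choose the admissible parameters $\theta_k=0$ and $\mathcal H=\left(\begin{smallmatrix}1&0\\-2&2\end{smallmatrix}\right)$, for which $\mathcal H+\mathcal H^*\succ0$. GSOS computes $x=-z_1+2z_2$, $y_1=2x-z_1$ and $y_2=0$, so
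$$z^{k+1}=\begin{pmatrix}-1&2\\1&-1\end{pmatrix}z^k .$$
From $z^0=(\sqrt2,-1)$, its output $\omega^k=z_1^k=\sqrt2(-1-\sqrt2)^k$ diverges.

## 4. Applications

We specialize Theorem 2 to the two models treated by Shen et al. (2017). Take $f(x)=\frac12\|Sx-b\|^2$, $\gamma=\|S\|^{-2}$ and $p=\infty$. In both models the residual is $\widetilde O(\bar D(k^{-3/2}+n^{-1/2}k^{-1}))$. These are worst-case guarantees, and we report no numerical experiments.

### 4.1. Overlapping Group Lasso

For $g_i(x)=\alpha_i\|x_{\mathcal G_i}\|$, each proximal evaluation is a group soft-thresholding. Since $\|u_i^*\|\le\alpha_i$, we have $D\le\|x^0-x^*\|+\gamma\sum_i\alpha_i$ for every solution $x^*$, whatever the overlap pattern.

### 4.2. Graph-Guided Fused Lasso

With one term $\alpha_{ij}|x_i-x_j|$ per edge, each proximal evaluation soft-thresholds one difference. Here $n=|E|$ and $D\le\|x^0-x^*\|+\sqrt2\gamma\sum_{(i,j)\in E}\alpha_{ij}$.

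## 5. Conclusions

We have determined the optimal dimension-free residual rate for problem (1), up to logarithmic factors, in every $\ell_p$ norm with $p\ge2$. It is attained by a convergent Gauss-Seidel method that adapts both its metric and its order of visits. We have not optimized the logarithms. Because of them, the deterministic $O(1/k)$ bounds remain smaller when $n$ is fixed and $k\to\infty$. Whether they can be removed is left open.

## References

Åkerman, A., Chenchene, E., Giselsson, P., and Naldi, E. Splitting the forward-backward algorithm: a full characterization. arXiv:2504.10999, 2025.

Beck, A. and Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

Birkhoff, G. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 1957.

Boţ, R. I., Chenchene, E., and Fadili, J. M. Fast Krasnoselskii-Mann method with overrelaxation and preconditioners. arXiv:2411.18574, 2024.

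Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., and Tian, K. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.

Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778, 2021.

Carmon, Y., Hausler, D., Jambulapati, A., Jin, Y., and Sidford, A. Optimal and adaptive Monteiro-Svaiter acceleration. *NeurIPS*, 2022.

Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886, 2023.

Chen, K., Sun, D., Yuan, Y., Zhang, G., and Zhao, X. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.

Cohen, M. B. and Peng, R. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

Davis, D. and Yin, W. A three-operator splitting scheme and its optimization applications. *Set-Valued Var. Anal.*, 2017.

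Defazio, A. A simple practical accelerated method for finite sums. *NeurIPS*, 2016.

Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.*, 2021.

Lions, P.-L. and Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.

Maingé, P.-E. Fast convergence of generalized forward-backward algorithms for structured monotone inclusions. arXiv:2107.10107, 2021.

Monteiro, R. D. C. and Svaiter, B. F. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

Nesterov, Y. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

Nesterov, Y. How to make the gradients small. *Optima*, 88, 2012.

Raguet, H., Fadili, J., and Peyré, G. A generalized forward-backward splitting. *SIAM J. Imaging Sci.*, 2013.

Shalev-Shwartz, S. and Zhang, T. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.

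Shalev-Shwartz, S. and Zhang, T. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *Math. Program.*, 2016.

Shen, L., Liu, W., Yuan, G., and Ma, S. GSOS: Gauss-Seidel operator splitting algorithm for multi-term nonsmooth convex composite optimization. *ICML*, 2017.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Zhao, P. and Zhang, T. Stochastic optimization with importance sampling for regularized loss minimization. *ICML*, 2015.

Zhou, Q. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.

## Supplementary Material

### A. Proofs for Section 2

In this part, $(x^*,u^*)$ is a KKT pair attaining $D$. We use the standard fact that a proximal mapping and the identity minus that mapping are both nonexpansive.

**Proof of Lemma 1.** For scalars $0<\omega<\omega'$, let $s=s_i(x,\omega)$ and $s'=s_i(x,\omega')$. Monotonicity of $\partial g_i$ gives $\langle\omega s-\omega's',s'-s\rangle\ge0$. By Cauchy-Schwarz,
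$$(\omega\|s\|-\omega'\|s'\|)(\|s'\|-\|s\|)\ge0 .$$
This forces $\|s'\|\le\|s\|$ and $\omega\|s\|\le\omega'\|s'\|$. Hence $\varphi_i(x,\omega)=\log(\omega\|\tilde s_i(x,\omega)\|)$ is nondecreasing and 1-Lipschitz in $\log\omega$. It is also $1/(2\delta)$-Lipschitz in $x$, because $s_i(\cdot,\omega)$ is nonexpansive and $t/(\delta^2+t^2)\le1/(2\delta)$.

For $w,w'\in\mathcal S$, the number $\varphi_i(x,w_i)-\varphi_i(x,w_i')$ lies between $0$ and $\log(w_i/w_i')$. All these numbers therefore lie in one interval of length $d_H(w,w')$. Consequently
$$d_H(\mathcal C_x(w),\mathcal C_{x'}(w'))\le\frac{2q}{2q+1}\Big(d_H(w,w')+\frac{\|x-x'\|}\delta\Big).$$
The space $(\mathcal S,d_H)$ is complete, being isometric to a normed space $\mathbb R^n/\mathbb R\mathbf 1$. This gives the fixed point and the first bound in (5). The fixed-point equation says $w_i(x)\propto\|\tilde s_i(x)\|^{2q}$, so $w(x)$ is the maximizer in (4).

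An index $i$ maximizing $\|s_i(x)\|$ also maximizes $w_i(x)$, so $\omega:=w_i(x)\ge\lambda\ge1/\gamma$. Since $s_i(x^*+u_i^*/\omega,\omega)=u_i^*/\omega$, nonexpansiveness gives
$$\|s_i(x)\|\le\|x-x^*\|+2\gamma\|u_i^*\|\le\|x-x^0\|+2D.\qquad\square$$

**Proof of Proposition 1.** For any $y$, put $s_i=x-y_i$ and $w\tilde s=(w_i\tilde s_i)_i$. Expanding the square gives
$$\begin{aligned}\sum_ig_i(y_i)+\Phi(s)-\mathcal L_{\tilde u,w}(x)={}&\sum_i\big[g_i(y_i)+g_i^*(u_i)-\langle u_i,y_i\rangle\big]+\tfrac12\|\tilde u-w\tilde s\|_{1/w}^2\\&+\Big[\Phi(s)-\tfrac12\sum_iw_i\|\tilde s_i\|^2\Big].\end{aligned} \tag{8}$$
The three terms on the right are nonnegative. By Lemma 1, they vanish for $s=s(x)$, $\tilde u=\tilde u(x)$ and $w=w(x)$. This proves (i).

For (ii), write $\hat w=w(x)$ and $s=s(x)$. Let $\chi(t)=t^{1+1/q}/(1+1/q)$. Between $w_i$ and $\hat w_i$ we have $\chi''\ge\hat w_i^{1/q}/(4qw_i)$, because $\max\{w_i,\hat w_i\}\le4w_i$. As $w\in\mathcal W$ and $\hat w\in\mathcal S$,
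$$0\ge\sum_i\big(\chi(w_i)-\chi(\hat w_i)\big)\ge\sum_i\hat w_i^{1/q}\Big[w_i-\hat w_i+\frac{(w_i-\hat w_i)^2}{8qw_i}\Big].$$
Since $\hat w_i^{1/q}\propto\|\tilde s_i\|^2$, the last term of (8) satisfies
$$\frac12\sum_i(\hat w_i-w_i)\|\tilde s_i\|^2\ge\frac1{16q}\|w\tilde s-\tilde u(x)\|_{1/w}^2 .$$
Thus
$$e\ge\frac1{16q}\Big(\|\tilde u-w\tilde s\|_{1/w}^2+\|w\tilde s-\tilde u(x)\|_{1/w}^2\Big)\ge\frac1{32q}\|\tilde u-\tilde u(x)\|_{1/w}^2 .$$
The second bound in (6) follows from Cauchy-Schwarz and $\sum_iw_i\le n\lambda$.

For (iii), part (i) shows that $G$ is finite and convex, with subgradient $v(x)=\sum_iu_i(x)$. If $\|x-x'\|\le r$, then $w(x)\le4w(x')$ by (5). So (ii) gives
$$\|v(x)-v(x')\|^2\le M\big(G(x)-G(x')-\langle v(x'),x-x'\rangle\big)\le M\langle v(x)-v(x'),x-x'\rangle .$$
Hence $v$ is $M$-Lipschitz locally, and therefore globally. The same display shows that $v=\nabla G$. $\square$

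**Proof of Lemma 2.** Put $s=s(\hat x)$, $\ E=2(\Phi(s)-\Phi(0))/\lambda$ and $S=(T^2E+R^2)^{1/2}$.

Taking $w=\lambda\mathbf 1$ in (4) gives $\|s\|_2^2\le E\le S^2/T^2$. Since $n^{1/(q+1)}\le2$, formula (4) also gives $\Phi(s)\ge\frac{n\lambda}4(\delta^2+\|s\|_\infty^2)$. Hence
$$\|s\|_\infty^2\le\delta^2+\frac{2E}n\le\frac{2S^2}{T^2\min\{T,n\}} .$$
By interpolation, $\|s\|_p\le\|s\|_2^{2/p}\|s\|_\infty^{1-2/p}\le\sqrt2\,\kappa S$.

Let $F^*$ be the optimal value of (1), and let $\Lambda=\gamma\|u^*\|_{p'}$. The subgradient inequalities at $x^*$ give
$$f(\hat x)+\sum_ig_i(\hat x-s_i)\ge F^*-\sum_i\langle u_i^*,s_i\rangle\ge F^*-\sqrt2\,\mu\Lambda S .$$
On the other hand, $P(\hat x)\le P(x^*)\le F^*+\Phi(0)+\frac\mu2\|x^*-x^0\|^2$. Combining the two bounds and multiplying by $2/\mu$ yields
$$T^2E+\|\hat x-x^0\|^2\le\|x^*-x^0\|^2+2\sqrt2\Lambda S.$$
Therefore
$$(S-\sqrt2\Lambda)^2+\|\hat x-x^0\|^2\le R^2+\|x^*-x^0\|^2+2\Lambda^2\le3R^2 .$$
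So $\|\hat x-x^0\|\le\sqrt3R$ and $S\le(\sqrt2+\sqrt3)R$. Finally, $2+\sqrt6<4.5$. $\square$

### B. Proofs of the Upper Bounds

**Proof of Proposition 2.**

*Step 1: the duality gap.* Let $\mathcal W^\circ=\{w\in\mathcal W:w\ge w^\circ/2\}$. This set contains $w^\circ$ and all metrics produced in step 2(a). For $x\in B(c,r)$, (5) gives $d_H(w^\circ,w(x))\le1/2<\log2$. Hence $w(x)\in\mathcal W^\circ$, and $w(x)\le4w$ for all $w\in\mathcal W^\circ$. So (6) applies throughout the ball.

For $w\in\mathcal W^\circ$, the convex function $e=G-\mathcal L_{\tilde u,w}$ thus satisfies $\|\nabla e\|^2\le Me$ on the ball. From $e(x)\le e(x')+\sqrt{Me(x)}\,\|x-x'\|$ we obtain
$$e(x)\le2e(x')+M\|x-x'\|^2\qquad\text{for }x,x'\in B(c,r). \tag{9}$$

Let $x^\dagger$ minimize $h+G$, put $(\tilde u^\dagger,w^\dagger)=(\tilde u(x^\dagger),w(x^\dagger))$, and define
$$\Delta(\tilde u,w)=\min(h+G)-\min(h+\mathcal L_{\tilde u,w}).$$
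Since $\mathcal L_{\tilde u^\dagger,w^\dagger}$ is the tangent of $G$ at $x^\dagger$, we have $\Delta(\tilde u^\dagger,w^\dagger)=0$. The function $h+\mathcal L_{\tilde u,w}$ is $\lambda$-strongly convex with minimizer $x(v)$, where $v=\sum_iu_i$. Hence
$$e(x^\dagger)+\tfrac\lambda2\|x^\dagger-x(v)\|^2\le\Delta(\tilde u,w)\le e(x(v)). \tag{10}$$

*Step 2: the metric update.* The function $Q(\tilde u,w)=\frac12\|\tilde u\|_{1/w}^2$ is jointly convex, and $\Delta-Q$ is a convex function of $\tilde u$ alone.

In step 2(a), $\zeta$ exists because all $t_i>0$ and $w^\circ/2\in\mathcal W\setminus\mathcal S$. The resulting $w\in\mathcal S$ satisfies $\|\tilde u_i\|^2/w_i^2\le\zeta^{-2-1/q}w_i^{1/q}$, with equality whenever $w_i>w_i^\circ/2$. These are the KKT conditions for minimizing $Q(\tilde u,\cdot)$ over $\mathcal W^\circ$. So step 2(a) does not increase $\Delta$. After it, optimality of $w$ and joint convexity give
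$$Q(\tilde u^\dagger,w^\dagger)\ge Q(\tilde u,w)+\langle\nabla_{\tilde u}Q(\tilde u,w),\tilde u^\dagger-\tilde u\rangle .$$
Expand the quadratic $Q(\cdot,w)$ and use convexity of $\Delta-Q$. For $\vartheta\in[0,1]$ this gives
$$\Delta\big(\tilde u+\vartheta(\tilde u^\dagger-\tilde u),w\big)\le(1-\vartheta)\Delta(\tilde u,w)+\tfrac{\vartheta^2}2\|\tilde u^\dagger-\tilde u\|_{1/w}^2 .$$
By (6) and (10), the squared norm is at most $32q\,\Delta(\tilde u,w)$. Taking $\vartheta=1/(32q)$ yields
$$\Delta_{\min}:=\min\Delta(\cdot,w)\le\Big(1-\frac1{64q}\Big)\Delta(\tilde u,w). \tag{11}$$

*Step 3: the sweep.* Step 2(b) minimizes $\Delta$ over $t$, and the minimizer does not depend on $u$. As a function of $u$,
$$\Delta=\text{const}+\sum_i\psi_i(u_i)+h^*\Big(-\sum_iu_i\Big),\qquad\psi_i=g_i^*+\frac{\|\cdot\|^2}{2w_i}.$$
The gradient of $v\mapsto h^*(-v)$ is $-x(v)$, which is $1/\lambda$-Lipschitz. Write $x=x(v)$. Replacing $u_i$ by $u_i^+$ therefore changes $\Delta$ by at most
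$$\psi_i(u_i^+)-\psi_i(u_i)-\langle x,u_i^+-u_i\rangle+\frac{\|u_i^+-u_i\|^2}{2\lambda}.$$
The update in 2(c) minimizes this bound, because it satisfies $b-\tau u_i^+\in\partial g_i^*(u_i^+)$.

Let $u'$ attain $\Delta_{\min}$, and let $\pi_i$ be the sampling probabilities. Put $\vartheta_i=1/(2n\pi_i)$, so that $\vartheta_i\le\lambda/(\lambda+w_i)$. Compare $u_i^+$ with $u_i+\vartheta_i(u_i'-u_i)$. By strong convexity of $\psi_i$, the change in $\Delta$ is at most
$$\vartheta_i\big[\psi_i(u_i')-\psi_i(u_i)-\langle x,u_i'-u_i\rangle\big]+\frac{\vartheta_i}2\Big(\frac{\vartheta_i}\lambda-\frac{1-\vartheta_i}{w_i}\Big)\|u_i'-u_i\|^2 .$$
The last term is nonpositive. Averaging over $i$ and using convexity of $h^*$, the expected change is at most $-(\Delta-\Delta_{\min})/(2n)$.

The $n$ steps thus multiply the expectation of $\Delta-\Delta_{\min}$ by at most $\exp(-1/2)<2/3$. With (11), each repetition of step 2 multiplies $\mathbb E\Delta$ by at most $1-1/(192q)$.

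*Step 4: initial and final errors.* Initially $w=w^\circ$. Apply (8) at $x=c$ with $s_i=s_i(c,w_i^\circ)$, so that the first two terms vanish. By the proof of Lemma 1, $\log\|\tilde s_i(c,\omega)\|$ is 1-Lipschitz in $\log\omega$. Hence
$$e(c)\le\Phi(s)\le n\lambda\big(\delta^2+\|s(c)\|_\infty^2\big).$$
By (9), (10) and $Mr^2\le n\lambda\delta^2$, the initial gap is at most $3n\lambda(\delta^2+\|s(c)\|_\infty^2)$. At the end, (9) with $x'=x^\dagger$ and (10) give $\eta\le(2M/\lambda)\Delta$. $\square$

**Proof of Proposition 3.** Put $\omega=f(c)+\frac\mu2\|c-x^0\|^2+\mathcal L_{\tilde u,w}(c)$. For every $x'$,
$$P(x')\ge\omega+\langle\xi,x'-c\rangle+\tfrac\mu2\|x'-c\|^2. \tag{12}$$
Since $\nu\ge2\lambda\ge L+\mu$ and $\theta\le1$,
$$P(\bar x)\le\omega+\langle\xi,\bar x-c\rangle+\tfrac\nu2\|\bar x-c\|^2+\eta\le\omega-\frac{\theta\|\xi\|^2}{2\nu}+\eta. \tag{13}$$

By convexity, $A^+P(x^+)\le(1-\theta)AP(x)+(\theta A+\alpha)P(\bar x)$. Insert (13). Then bound $\theta A\omega$ by (12) at $x$, and bound $\alpha\omega$ by (12) at $\hat x$. Using $\theta A(x-c)=-\alpha(z-c)$ and $\theta A\le\theta A+\alpha\le2A$, we get
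$$A^+(P(x^+)-P(\hat x))\le A(P(x)-P(\hat x))+\alpha\langle\xi,z-\hat x\rangle-\frac{\alpha\mu}2\|\hat x-c\|^2+2A\eta-\frac{\theta^2A\|\xi\|^2}{2\nu}.$$

The point $z^+$ minimizes the quadratic $\frac\sigma2\|\cdot-z\|^2+\alpha\langle\xi,\cdot-z\rangle+\frac{\alpha\mu}2\|\cdot-c\|^2$, whose minimum is at least $-\alpha^2\|\xi\|^2/(2\sigma)$. Evaluating this quadratic at $\hat x$ gives
$$\frac{1+\mu A^+}2\|z^+-\hat x\|^2\le\frac\sigma2\|z-\hat x\|^2+\alpha\langle\xi,\hat x-z\rangle+\frac{\alpha\mu}2\|\hat x-c\|^2+\frac{\alpha^2\|\xi\|^2}{2\sigma}.$$

Add the last two inequalities. As $\alpha^2/(2\sigma)=\theta^2A/(4\nu)$, the terms in $\|\xi\|^2$ sum to
$$-\frac{A\nu}4\|\bar x-c\|^2=-\frac{\sigma T^2}2\|\bar x-c\|^2,$$
and $\sigma\ge1$. $\square$

**Proof of Proposition 4.** We have $Z\ge\max\{2,n,T,q\}$ and $64\le1/(\mu A_0)\le33qnT^2$. Thus $N=O(T\log^2Z)$. Algorithm 1 uses $2J+1=O(\log^2Z)$ sweeps, which proves the cost bound.

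Now let $R\ge D$. Below, every exponent $O(1)$ is absolute and independent of $C_1$ and $C_2$. We choose $C_1$ large first, and then $C_2\ge2C_1$ large.

If a point $c$ satisfies $\|c-x^0\|\le Z^{O(1)}R$, then Lemma 1 gives $\|s(c)\|_\infty\le Z^{O(1)}\delta$ and
$$d_H\big(\mathcal C_c^J(\lambda\mathbf 1),w(c)\big)\le\exp\Big(-\frac J{3q}\Big)\cdot2q\log\Big(1+\frac{\|s(c)\|_\infty}\delta\Big)\le Z^{O(1)-C_2/3}. \tag{14}$$

*Inner errors.* Call an iteration *good* if $\eta\le R^2/(4NA_{\max})$. The function $P$ is $(1/A_0)$-smooth, so Lemma 2 shows that initially $\mathcal E\le3.5R^2$. By Proposition 3, $\mathcal E\le4R^2$ as long as all earlier iterations are good. In that case
$$\|z-\hat x\|^2\le8R^2,\qquad\|x-\hat x\|^2\le8R^2/(\mu A_0),$$
so (14) applies to the next center $c$. Proposition 2 then bounds the conditional expectation of $\eta$ by $\mu R^2Z^{O(1)-C_2/192}$.

By Markov's inequality and a union bound, some iteration fails to be good with probability at most $N^2Z^{O(1)+C_1-C_2/192}$. For $C_2$ large, this is at most $Z^{-2}\le\beta/(4T)$. Assume from now on that all iterations are good.

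*Progress.* An iteration with $\theta<1$ has $\|\bar x-c\|=r$, so $\frac12T^2\|\bar x-c\|^2=R^2/(128q^2T)$. Summing Proposition 3 shows that there are at most $512q^2T$ such iterations. Every other iteration multiplies $A$ by $1+1/(2T)\ge\exp(1/(3T))$. By the choice of $N$, the loop ends with $A\ge A_{\max}$. Hence $\|z-\hat x\|^2\le8R^2Z^{-C_1}$.

*The certificate.* By (14) and (5), the metric in step 3 satisfies $d_H(w,w(\hat x))\le Z^{O(1)-C_1/2}$. Put $\hat y_i=\hat x-s_i(\hat x)$ and
$$b_i=\hat y_i+\frac{u_i(\hat x)}{w_i}=\hat x+\Big(\frac{w_i(\hat x)}{w_i}-1\Big)s_i(\hat x).$$
Then $\operatorname{prox}_{g_i/w_i}(b_i)=\hat y_i$. Since $\|s(\hat x)\|_\infty\le4R$ by (5),
$$\varepsilon:=\max\Big\{\|z-\hat x\|,\ \max_i\|z-b_i\|\Big\}\le RZ^{O(1)-C_1/2}.$$
Nonexpansiveness gives $\|y_i-\hat y_i\|\le\varepsilon$ and $\|u_i-u_i(\hat x)\|\le w_i\varepsilon$. By Lemma 2 and $\nabla P(\hat x)=0$, the three left-hand sides in (7) are at most
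$$\sqrt3R+\varepsilon,\qquad4.5\kappa R+2n\varepsilon,\qquad(n+2)\mu T^2\varepsilon .$$
As $\kappa\ge T^{-3/2}$, all three tests hold when $C_1$ is large. $\square$

**Proof of Theorem 1.** At most $1+\log_2(\bar D/R_0)$ stages with $R<D$ are rejected. By Proposition 4, the expected number of rejected stages with $R\ge D$ is at most
$$\sum_{T=1,2,4,\dots}\ \sum_{j\ge1}\Big(\frac\beta{4T}\Big)^j\le\beta. \tag{15}$$
So almost surely $R$ is eventually constant and $T\to\infty$.

By (7), the accepted $z$ are bounded, $z-y_i\to0$ and $\nabla f(z)+\sum_iu_i\to0$. Moreover,
$$\|u_i\|\le n\lambda\cdot5\kappa R=5n(\kappa T)^2R/\gamma\le5n(1+\gamma L)^2R/\gamma .$$
Subdifferentials have closed graphs, so every cluster point $(x^\infty,u^\infty)$ of $(z,u)$ is a KKT pair.

Let $x^*$ be any minimizer of (1). Evaluate at $x^*$ the subgradient inequalities of $f,g_1,\dots,g_n$ at $x^\infty$. They sum to an equality, so each is an equality. Hence $(x^*,u^\infty)$ is also a KKT pair. Monotonicity now gives
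$$0\le\Big\langle\nabla f(z)+\sum_iu_i,\ z-x^*\Big\rangle-\sum_i\langle u_i-u_i^\infty,z-y_i\rangle .$$
Insert (7) and divide by $\mu$ to obtain
$$\langle z-x^0,z-x^*\rangle\le\frac RT\|z-x^*\|+5\gamma R\sum_i\|u_i-u_i^\infty\| .$$
Along the subsequence, this yields $\langle x^\infty-x^0,x^\infty-x^*\rangle\le0$. Since $x^*$ was arbitrary, $x^\infty$ is the projection of $x^0$ onto the solution set. $\square$

**Proof of Theorem 2.** By (15), with probability at least $1-\beta$ no stage with $R\ge D$ is rejected. On this event $R\le2\bar D$ throughout, and there are $O(\ell_k)$ rejections.

Let $T$ be the parameter of the stage containing sweep $k+1$. If $T\le k$, then $\log Z\le\ell_k$ in all stages so far. The parameters of the accepted stages form a geometric sequence, so Proposition 4 gives $k=O(T\ell_k^5)$. Hence $T\ge2k/(C\ell_k^5)$ for a large absolute $C$. The same bound is immediate if $T>k$.

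For $k\ge C\ell_k^5$ we therefore have $T\ge2$. The current certificate was accepted with parameter $T/2$, so its residual is at most $10\bar D\rho(T/2)$. The function $\rho$ is decreasing, which gives the stated bound. The complexity follows by solving for $k$. $\square$

### C. Proof of Theorem 3

By translation and scaling, take $x^0=0$ and $D_0=1$.

*The instances.* Let $e_1,\dots,e_m$ be orthonormal in $\mathbb R^d$. Put $x_{[j]}=\langle e_j,x\rangle$ for $j\ge1$, and put $x_{[0]}=m^{-1/2}$ and $\varepsilon=m^{-3/2}/4$. Define the slabs
$$S_j=\{x:\ |x_{[j]}-x_{[j-1]}|\le\varepsilon\},\qquad1\le j\le m .$$
Each index $i$ *owns* a set $O_i\subset\{1,\dots,m\}$. Let $f=0$, and let $g_i$ be the indicator of
$$K_i=B(0,1)\cap\bigcap_{j\in O_i}S_j.$$
The point $x^*=m^{-1/2}\sum_je_j$ lies in every $K_i$. With $u^*=0$ it forms a KKT pair, so $D\le1$. Every certificate at $x$ has $\mathrm{Res}_p\ge\|\mathbf d(x)\|_p$, where $\mathbf d_i(x)=\operatorname{dist}(x,K_i)$.

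Let $b_j(x)=(|x_{[j]}-x_{[j-1]}|-\varepsilon)_+$ and $e_0=0$. For $y\in K_i$ and $j\in O_i$ we have $b_j(x)\le|\langle e_j-e_{j-1},x-y\rangle|$. The squares of these inner products sum to at most $4\|x-y\|^2$. Hence
$$\sum_{j\in O_i}b_j(x)\le2\sqrt{|O_i|}\ \mathbf d_i(x). \tag{16}$$
By telescoping,
$$|x_{[m]}|\le\varepsilon\quad\Longrightarrow\quad\sum_{j=1}^mb_j(x)\ge\frac1{2\sqrt m}. \tag{17}$$

*Part (i), first term of $\rho$.* Take $m=96k$ and a uniformly random orthonormal frame. Fix disjoint index sets $I_0,I_1$ of size $n'=\lfloor n/2\rfloor\ge n/3$. Independently, give slab $j$ a single owner, uniform in $I_{j\bmod2}$.

Run the algorithm against a simulated oracle with a counter $t$, initially $0$. On a query to $g_i$, first increase $t$ by one if $i$ owns slab $t+1$. Then return the projection of the query point onto $B(0,1)\cap\bigcap_{j\in O_i,\,j\le t}S_j$, with value $0$. We may project the final output onto $B(0,1)$, since this increases no $\mathbf d_i$.

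While $t<j$, the simulation does not use $e_j,\dots,e_m$. So each answer $y$, and also the output, satisfies
$$\mathbb E\big[\langle e_j,y\rangle^2\,\mathbf 1_{\{t<j\}}\big]\le\frac1{d-m},$$
where $t$ is the counter at that moment. For $d$ large, with probability at least $7/8$, all these vectors satisfy $|y_{[j]}|\le\varepsilon/2$ for all $j>t$.

On this event an answer lies in every $S_j$ with $j\ge t+2$. The queried index does not own slab $t+1$, by the counter rule and because consecutive slabs have different owners. So each answer lies in $K_i$ and is the true projection onto $K_i$. The simulated and true runs therefore coincide.

The simulated answers do not depend on the owner of slab $j$ until that owner is queried while $t=j-1$. So the counter passes from $j-1$ to $j$ within $n'/16$ queries with probability at most $1/16$. By Markov's inequality, with probability at least $7/8$ this happens for fewer than $m/2$ values of $j$. Reaching $t=m$ would then take more than $mn'/32\ge nk$ queries.

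Thus, with probability at least $3/4$, the true output satisfies $|x_{[m]}|\le\varepsilon$. At most $\min\{m,n\}$ of the sets $O_i$ are nonempty, and $\sum_i|O_i|=m$. By (16), (17) and Hölder's inequality,
$$\frac1{2\sqrt m}\le2\sum_i\sqrt{|O_i|}\,\mathbf d_i(x)\le2\sqrt m\,\min\{m,n\}^{1/2-1/p}\,\|\mathbf d(x)\|_p .$$
That is,
$$\|\mathbf d(x)\|_p\ge\frac1{4m\min\{m,n\}^{1/2-1/p}}. \tag{18}$$
By averaging, (18) holds with probability at least $3/4$ on some fixed instance.

*Part (i), second term of $\rho$.* Use the construction above with two sets $K_1,K_2$. Take all $g_i=0$ and $f=\frac L4(\mathbf d_1^2+\mathbf d_2^2)$. This $f$ is convex and $L$-smooth, and one query to it is simulated by two projections. By (18), $\Delta=\|\mathbf d(x)\|_2\ge1/(4m)$ with probability at least $3/4$. Since $f(x^*)=0$ and $\|x-x^*\|\le\Delta+2$, convexity gives
$$\mathrm{Res}_p\ge\gamma\|\nabla f(x)\|\ge\frac{\gamma L\Delta^2}{4(\Delta+2)}\ge\frac{\gamma L}{192m^2}.$$
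One of the two terms of $\rho(k)$ is at least $\rho(k)/2$, so (i) follows.

*Part (ii).* For $n<4$, use (18). For $n\ge4$, take $m=7k+1$ and split the proximal queries into $m-1$ consecutive blocks of at most $\lfloor n/4\rfloor$ queries.

In block $j$, answer a query to $g_i$ by projecting onto the intersection of $B(0,1)$ with the slabs of index less than $j$ owned by $i$. After the block, choose $e_j$ orthogonal to the earlier frame vectors and to all answers so far. Give slab $j$ to every index not queried in block $j$. Finally, choose $e_m$ orthogonal to the earlier frame vectors, all answers and the output, and give slab $m$ to every index.

An answer in block $j$ lies in all slabs of index greater than $j$, and the queried index does not own slab $j$. So all answers are true projections. Every slab has at least $3n/4$ owners. Summing (16) over $i$ and using (17),
$$\frac{3n}{8\sqrt m}\le2\sqrt m\,n^{1-1/p}\,\|\mathbf d(x)\|_p .$$
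Hence $\mathrm{Res}_p\ge3n^{1/p}/(16m)$.

*Part (iii).* Use the instance with two indicators, and put $g_3=\dots=g_n=0$. The algorithm makes at most $2k$ queries to $g_1$ and $g_2$, and its other queries reveal nothing. So (18) applies with $n=2$ and gives $\mathrm{Res}_p\ge1/(4\sqrt2\,m)$, where $m=96k$. $\square$
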